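# The Price of Small Sliding Regret: Bandits Whose Patients See the Last Prescriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sliding regret measures how many mistakes a bandit policy makes within a short time-window. It was motivated by patients who could take advantage of mistakes that come in bursts. We study patients who see the last $w$ prescriptions and may refuse their own, and we find that they make bursts necessary. Suppose that no patient should want to refuse, and that $w+1$ consecutive rounds should eventually contain at most $s<(w+1)/2$ mistakes. Then the best regret, averaged over the patients' prior, is exactly $(w+1)/s$ times the Lai–Robbins bound. For two arms, we determine the best regret for every $s$. When bursts are allowed, the Lai–Robbins bound is attained on every instance, without payments, provided that patient $t$ sees $o(\log t)$ prescriptions. This threshold is sharp. The bounds match for non-degenerate independent priors whose gaps are bounded away from zero.

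## 1 Introduction

A stochastic bandit offers $K$ arms with unknown mean rewards $\mu_1,\dots,\mu_K$. A policy pulls one arm $A_t$ per round and is judged by its regret $\sum_{t\le T}(\mu^*-\mu_{A_t})$, where $\mu^*$ is the largest mean. Lai and Robbins (1985) showed that a consistent policy has expected regret at least $(C(\mu)+o(1))\log T$, for an explicit constant $C(\mu)$. Many policies reach this bound.

Boone (2023) showed that such policies can be told apart on a single run. The mistakes of Thompson Sampling are eventually isolated, whereas those of index policies keep coming in bursts. He introduced the *sliding regret* to measure the difference. His motivation is medical: if arms are drugs, a patient who knows the recent prescriptions can act on that knowledge. This suggests that observant patients call for small sliding regret. Whether they do, and at what cost, was not investigated.

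The standard model of self-interested patients is *incentivized exploration* (Kremer et al., 2014; Mansour et al., 2015), where every prescription must be one that the patient is willing to follow. In that model she sees only her own prescription. Logarithmic regret is then achievable, and Thompson Sampling is itself acceptable after a warm start (Sellke and Slivkins, 2021).

Much less is known when patients see each other. Bahar et al. (2016) obtain a vanishing fraction of mistakes for two arms with deterministic rewards, when actions are visible along a sparse network. Bahar et al. (2018) let each agent see the action and reward of one predecessor. They obtain a $1-\epsilon$ fraction of the optimal reward, with one safe arm, one risky arm and small payments. Neither work gives regret rates for stochastic rewards or considers how mistakes are arranged in time.

### 1.1 Our Contributions

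We let each patient see the last $w$ prescriptions, and call a policy *compatible* if she never prefers another drug to her own.

Our first result, Theorem 4, gives the exact price of small sliding regret for compatible policies. Allowing at most $s<(w+1)/2$ mistakes in $w+1$ consecutive rounds multiplies the optimal regret by $(w+1)/s$, for any number of arms. In particular, isolated mistakes cost a factor $w+1$ as soon as $w\ge2$. For two arms we also solve the remaining range of $s$. Two corollaries follow. Thompson Sampling is not compatible once two prescriptions are visible. Moreover, no consistent policy protects both against patients who refuse and against the patients of Boone (2023), who wait.

Our second result, Theorem 7, shows that observation is free when bursts are allowed. Some compatible policy attains $C(\mu)\log T$ on every instance, even if the window grows with $t$, provided that it is $o(\log t)$. Larger windows make the optimal constant unattainable.

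Why do patients force bursts? A patient who is prescribed $b$ after $w$ prescriptions of $a$ suspects that she is being experimented on. She accepts only if it is plausible enough that $b$ is best and that the policy has just made $w$ mistakes in a row. Each isolated mistake must therefore be paid for by $w$ mistakes on another run. A long burst pays this toll only once.

Our lower bounds use the improvement principle of social learning (Banerjee and Fudenberg, 2004; Acemoglu et al., 2011). Our upper bounds borrow the random placement of exploration from Mansour et al. (2015), and the use of exactly indifferent patients from Bahar et al. (2016, 2018). Optimal regret with few switches goes back to Agrawal et al. (1988). The new tool is a reduction of all the incentive constraints to a static counting condition on cyclic words, which we can satisfy at optimal cost.

## 2 Preliminaries

There are $K\ge2$ Bernoulli arms, and an *instance* is a vector $\mu\in(0,1)^K$. We write $\Delta_a:=\mu^*-\mu_a$ and $\mathrm{Reg}(T):=\sum_{t\le T}\Delta_{A_t}$, and $N_a(T)$ for the number of pulls of $a$ up to round $T$. A *mistake* is a round with $\Delta_{A_t}>0$. Policies may be randomized and do not know $T$.

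A policy is *consistent* if $\mathbf E_\mu[\mathrm{Reg}(T)]=o(T^\eta)$ for every instance and every $\eta>0$. By Lai and Robbins (1985, Theorem 2), a consistent policy satisfies, for every suboptimal arm $a$ and every $\epsilon>0$,
$$
\mathbf P_\mu\Big(N_a(T)\ge \frac{(1-\epsilon)\log T}{\mathrm{kl}(\mu_a,\mu^*)}\Big)\longrightarrow1, \tag{1}
$$
where $\mathrm{kl}$ is the Bernoulli divergence. We set $C(\mu):=\sum_{a:\Delta_a>0}\Delta_a/\mathrm{kl}(\mu_a,\mu^*)$.

The sliding regret is $\mathrm{SliReg}(n):=\limsup_{t}\sum_{i=1}^n\Delta_{A_{t+i}}$. We constrain it on windows of length $w+1$.

**Definition 1.** A policy is *$s$-smooth* if, almost surely on every instance, all but finitely many windows of $w+1$ consecutive rounds contain at most $s$ mistakes.

For two arms this reads $\mathrm{SliReg}(w+1)\le s|\mu_1-\mu_2|$.

The patients share a prior on $\mu$, and they know the policy and their own rank. They do not see rewards. The symbols $\mathbf P,\mathbf E$ without subscript average over the prior. We put
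$$
r_t:=\mathbf E[\Delta_{A_t}],\qquad \mathrm{BReg}(T):=\sum_{t\le T}r_t,\qquad \bar C:=\mathbf E[C(\mu)].
$$

**Definition 2.** A policy is *compatible at round $t$* if for every arm $c$,
$$
\mathbf E[\mu_{A_t}-\mu_c\mid A_{t-w},\dots,A_t]\ge0,
$$
where nonpositive indices are dropped. It is *compatible* if this holds at every round.

The window $w\ge1$ is constant unless we write $w(t)$. By the tower rule, it is enough to check compatibility for a patient who is given more information.

**Assumptions.** We use the following conditions on the prior.

- **(A1)** The means are independent, and $\mathbf P(\mu_a<\mathbf E[\mu_b])>0$ for all $a,b$.
- **(A2)** For all $a\ne b$, with positive probability, $\mu_b>\mu_a$ and both exceed all other means.
- **(A3)** The support is a compact subset of $(0,1)^K$ on which the optimal arm is unique.

(A1) is the pairwise non-dominance of Sellke and Slivkins (2021), for non-constant means. For independent priors they show that it is essentially necessary to explore all arms, even without observation. Products of Beta laws satisfy (A1–2). (A3) makes $\bar C$ finite. All three hold, for example, if the means are independent and uniform on pairwise disjoint three-point sets close to $\{\frac14,\frac12,\frac34\}$.

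## 3 The Sliding Regret of Compatible Policies

### 3.1 Indifference to Local Histories

A patient can copy any prescription that she sees, so she does at least as well as her predecessors. The total improvement over time is bounded. Therefore every arm in her window must be almost as good as her own.

**Lemma 3.** *Consider any prior, and a policy that is compatible at all rounds $t>t_0$, where $t_0\ge w$. Let $G_t$ be one of the arms $A_{t-w},\dots,A_t$, chosen as a function of these arms and of an independent coin. Then for all $T$,*
$$
\sum_{t=t_0+1}^T\big(\mathbf E[\Delta_{G_t}]-r_t\big)\le w\sum_{i=t_0-w+1}^{t_0}r_i\le w^2 .
$$

**Proof.** For $1\le j\le w$, let $D_{t,j}:=\mathbf E[\Delta_{A_{t-j}}-\Delta_{A_t}\mid A_{t-w},\dots,A_t]$. Compatibility gives $D_{t,j}\ge0$. Hence
$$
\mathbf E[\Delta_{G_t}]-r_t\le\sum_{j=1}^w\mathbf E[D_{t,j}]=\sum_{j=1}^w(r_{t-j}-r_t).
$$
The sum over $t$ telescopes. ∎

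The inequality $D_{t,1}\ge0$ also shows that $r_t$ is nonincreasing for a compatible policy.

### 3.2 The Price of Smoothness

Let $\mathrm{Price}(w,s)$ be the infimum of $\limsup_T \mathrm{BReg}(T)/\log T$ over consistent, compatible, $s$-smooth policies. For two arms, let $C_a:=\mathbf E[C(\mu)\mathbf 1(a\text{ is optimal})]$, so that $C_1+C_2=\bar C$.

**Theorem 4.** *Assume (A1–3), and let $1\le s\le w+1$ be an integer.*

1. *If $s<\frac{w+1}2$, then*
$$\mathrm{Price}(w,s)=\frac{w+1}{s}\,\bar C.$$
*For $s=1$, this value is attained by a policy for which the time between consecutive mistakes tends to infinity almost surely.*

2. *If $s\ge\frac{w+1}2$, then $\bar C\le\mathrm{Price}(w,s)\le\frac{w+1}s\bar C$. For two arms,*
$$\mathrm{Price}(w,s)=\max\Big\{\bar C,\ \frac{w+1}{s}\max(C_1,C_2)\Big\}.$$

Consider two arms with $C_1=C_2$. Smoothness is free as long as half of a window may consist of mistakes. Just below one half, it more than doubles the regret.

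The upper bounds are proved in Section 5 and Appendix B. We prove the lower bounds now, with $\liminf$ in place of $\limsup$.

**Proof of the lower bounds.** The bound $\bar C$ follows from (1) and Fatou's lemma.

(**STEP 1**) Let $s<\frac{w+1}2$. If one arm fills more than half of the window $A_{t-w},\dots,A_t$ but not all of it, let $G_t$ be the arm at a uniformly random position among the remaining ones. Otherwise let $G_t:=A_t$. Let $g_t\ge0$ be the expectation of $\Delta_{G_t}$ given $\mu$ and the whole run.

The optimal arm is unique by (A3). By smoothness, it almost surely fills more than half of every late window. For such a window, $g_t$ is the average gap of its mistakes, or zero if there are none. Thus
$$
g_t\ge\frac1s\sum_{i=t-w}^t\Delta_{A_i}. \tag{2}
$$
Each round lies in $w+1$ windows. So $\sum_{w<t\le T}g_t\ge\frac{w+1}s\mathrm{Reg}(T)-Z$ for all $T$, where $Z$ is almost surely finite. By (1) and Fatou's lemma,
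$$
\liminf_{T}\frac1{\log T}\sum_{w<t\le T}\mathbf E[\Delta_{G_t}]\ge\frac{w+1}s\,\bar C .
$$
By Lemma 3, the sum is at most $\mathrm{BReg}(T)+w^2$.

(**STEP 2**) Let $K=2$ and let $s$ be arbitrary. Take $G_t:=2$ if arm 2 appears in the window, and $G_t:=1$ otherwise. On the event $\mu_1>\mu_2$, inequality (2) holds for every late window. The same argument gives the lower bound $\frac{w+1}sC_1$. Exchanging the arms gives $\frac{w+1}sC_2$. ∎

### 3.3 Application: Thompson Sampling

**Corollary 5.** *Consider two arms, $w\ge2$, and patients with a finitely supported prior on which $\mu_1\ne\mu_2$. Thompson Sampling, initialized with the uniform law, fails to be compatible at infinitely many rounds.*

**Proof.** It is consistent with $\mathrm{BReg}(T)\sim\bar C\log T$ (Kaufmann et al., 2012), and it is $1$-smooth (Boone, 2023). STEP 1 above uses only (A3) and compatibility at all large rounds. It would give $\bar C\ge(w+1)\bar C$, which is false. ∎

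### 3.4 Application: Patients Who Wait

The patient imagined by Boone (2023) looks at the recent prescriptions and may postpone her visit. Compatibility always leaves her a reason to do so.

**Corollary 6.** *Assume (A3), let $w\ge2$, and let $\delta>0$ be the smallest positive gap over the support. Every consistent compatible policy satisfies*
$$
\limsup_{t}\ \mathbf E[\Delta_{A_t}\mid A_{t-1}\ne A_{t-2}]\ge\frac\delta2 ,
$$
*where $t$ ranges over the rounds at which the conditioning event has positive probability.*

**Proof.** Let $F_t$ be this event. On $F_t$, let $G_t$ be uniform among $A_{t-1}$ and $A_{t-2}$, one of which is suboptimal. Otherwise let $G_t:=A_t$. By Lemma 3, the partial sums of $\mathbf P(F_t)\big(\frac\delta2-\mathbf E[\Delta_{A_t}\mid F_t]\big)$ are bounded above. A consistent policy pulls every arm infinitely often, so $\sum_t\mathbf P(F_t)=\infty$. ∎

Since $r_u\to0$, we have $\mathbf E[\Delta_{A_u}\mid F_t]\to0$ as $u\to\infty$ for fixed $t$. A patient who sees a switch can thus avoid this loss by waiting.

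## 4 Optimal Regret on Growing Windows

We now allow bursts and let the window grow.

**Theorem 7.** *Let $w(t)\ge1$ be nondecreasing.*

1. *Assume (A1–2). If $w(t)=o(\log t)$, there is a compatible policy such that, on every instance $\mu\in(0,1)^K$,*
$$\mathbf E_\mu[\mathrm{Reg}(T)]\le(C(\mu)+o(1))\log T.$$
*If (A3) also holds, this policy has $\mathrm{BReg}(T)\sim\bar C\log T$.*

2. *Assume (A3). If $w(t)$ is not $o(\log t)$, every consistent compatible policy has $\limsup_T\mathrm{BReg}(T)/\log T>\bar C$.*

The first part covers instances outside the support of the prior as well. It is proved in Section 5. The second holds because an optimal policy must spread its exploration over many episodes, each of which is visible for $w(t)$ rounds.

**Proof of Theorem 7.2.** Suppose that $\limsup_T\mathrm{BReg}(T)/\log T\le\bar C$. By (1), each term $\Delta_aN_a(T)/\log T$ is asymptotically at least the corresponding term of $C(\mu)$, in probability. The expectations leave no room for an excess. Hence $N_a(T)/\log T\to1/\mathrm{kl}(\mu_a,\mu^*)$ in probability on the event $\Delta_a>0$.

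There are $c>0$ and arbitrarily large $t_0$ such that $w(t)\ge v:=\lfloor c\log t_0\rfloor$ for all $t\ge t_0$. Fix an arm $b$ with $\mathbf E[\Delta_b]>0$ and an integer $M$. On the event $\Delta_b>0$, with probability tending to one as $t_0\to\infty$, arm $b$ is pulled in each of the intervals
$$
\Big(t_0^{\,1+\frac{2i-1}{2M+1}},\ t_0^{\,1+\frac{2i}{2M+1}}\Big],\qquad i=1,\dots,M .
$$
It then appears in at least $Mv$ of the windows $A_{t-v},\dots,A_t$ with $t_0<t\le t_0^2$.

Apply Lemma 3 with window $v$, taking $G_t:=b$ whenever $b$ appears. Since $r_t$ is nonincreasing, $r_t\le\mathrm{BReg}(t)/t$. We obtain
$$
Mv\,(\mathbf E[\Delta_b]-o(1))\le\mathrm{BReg}(t_0^2)+v^2r_{t_0-v+1}\le(2\bar C+o(1))\log t_0 .
$$
So $Mc\,\mathbf E[\Delta_b]\le2\bar C$ for every $M$, a contradiction. ∎

## 5 General Compatible Policies

All our policies work in epochs. A *learner* decides how many samples of each arm it needs. These pulls are arranged in a cyclic word, and a random rotation of the word is played. Throughout, we assume (A1–2) and $w(t)=o(\log t)$.

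### 5.1 Epochs and the Learner

Extend $w$ to real arguments by rounding down, and let
$$h(\lambda):=\max\Big\{\lambda^{-1/5},\ \sup_{x\ge\lambda}\frac{w(e^{3x})}{x}\Big\}.$$
This tends to zero. Starting from a large $\lambda_1$, define
$$
\lambda_{k+1}:=\lambda_k\big(1+\sqrt{h(\lambda_k)}\big),\quad T_k:=\lceil e^{\lambda_k}\rceil,\quad w_k:=w(e^{3\lambda_k}),\quad L_k:=\lceil\lambda_k^3\rceil .
$$
We have $w_k\le\sqrt{h(\lambda_k)}\,(\lambda_{k+1}-\lambda_k)$. It follows that
$$
\lambda_k^{9/10}\le\lambda_{k+1}-\lambda_k=o(\lambda_k),\qquad w(T_{k+1})\le w_k\le\lambda_k,\qquad\sum_{i\le k}w_i=o(\lambda_k). \tag{3}
$$
In particular $\sum_k1/\lambda_k<\infty$, and $T_{k+1}/T_k$ grows faster than every power of $\lambda_k$. Put $\alpha_0:=0$ and $\alpha_k:=4KL_ke^{-\lambda_{k+2}}$ for $k\ge1$. Then $\sum_kT_{k+1}\alpha_k<\infty$.

Epoch $0$ is a warm-up. After epoch $k\ge0$, the learner holds data $\mathcal F_k$, from which it computes:

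- a *leader* $\Lambda_k$;
- possibly a *runner-up*, in which case the run has *type $(b,a)$*, where $b$ is the leader and $a$ the runner-up;
- *requests* $n_{k+1}(c)\le L_{k+1}$.

The data $\mathcal F_{k+1}$ consist of $\mathcal F_k$ and of $n_{k+1}(c)$ fresh rewards of each arm $c$. All other rewards are discarded.

**Lemma 8.** *There are $\gamma>0$ and a warm-up of fixed length such that, for every large $\lambda_1$, some learner has the following properties.*

- **(L0)** *The warm-up is compatible even for patients who see all past prescriptions. For all $a$ and all $b\ne c$,*
$$\mathbf E[(\mu_b-\mu_c)\mathbf 1(\text{its last arm is }a,\ \Lambda_0=b)]\ge\gamma .$$
- **(L1)** *For every $\mathcal F_k$-measurable $\psi\in[0,1]$ and every $c$, $\ \mathbf E[(\mu_{\Lambda_k}-\mu_c)\psi]\ge-\alpha_k$.*
- **(L2)** *After every epoch $k$, for all $a\neq b$ and $c\notin\{a,b\}$, each of the quantities*
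$$\mathbf E[(\mu_b-\mu_a)\mathbf 1(\Lambda_k=b)],\quad\mathbf E[(\mu_b-\mu_a)\mathbf 1(\text{type }(b,a))],\quad\mathbf E[(\mu_a-\mu_c)\mathbf 1(\text{type }(b,a))]$$
*is at least $\gamma$.*
- **(L3)** *On every instance, $\mathbf P_\mu(\Delta_{\Lambda_k}>0)\le\alpha_k$ for large $k$, and every suboptimal arm $c$ satisfies*
$$\sum_{i\le k}\mathbf E_\mu[n_i(c)]=\frac{\lambda_{k+3}}{\mathrm{kl}(\mu_c,\mu^*)}+O(\lambda_k^{7/8}).$$
*Under (A3), both statements are uniform over the support.*

The proof is in Appendix A.

### 5.2 Balanced Words

For a cyclic word $W$ over the arms, let $\#_u(W)$ be the number of positions at which the word $u$ occurs in $W$.

**Definition 9.** A *plan* for epoch $k\ge1$ is a cyclic word $W_k$ of length $T_k$, drawn from $\mathcal F_{k-1}$ and fresh coins. It must contain each arm $c$ at least $\max(1,n_k(c))$ times, and at most $\lambda_k^9$ letters other than $\Lambda_{k-1}$. It is *balanced* if
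$$
\mathbf E[(\mu_b-\mu_c)\,\#_u(W_k)]\ge0 \tag{4}
$$
for every arm $c$ and every non-constant word $u$ of length $w_k+1$, where $b$ is the last letter of $u$. Its *cost* is the sum of $\mu_{\Lambda_{k-1}}-\mu_x$ over its letters $x$.

Plans define a policy as follows. In epoch $k$, rotate $W_k$ uniformly at random. Let $a$ be the last arm played and $b$ the first letter of the rotated word. Play $a$ for $w_k$ rounds, then $b$ for $w_k$ rounds, then the rotated word. The learner records the first $n_k(c)$ rewards of each arm $c$ in the rotated word. Given $\mu$ and $\mathcal F_{k-1}$, these are independent of the coins and of the rotation.

**Lemma 10.** *For large $\lambda_1$, balanced plans give a compatible policy. Moreover, on every instance:*

1. *The expected regret up to the end of epoch $k$ is $\sum_{i\le k}\mathbf E_\mu[\mathrm{cost}(W_i)]+O(1)$. Under (A3), the error is uniform over the support.*
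2. *Almost surely, for all large $k$, the leader is optimal and fills the first and last $\lceil\lambda_k\rceil$ positions of the rotated word.*

**Proof.** (**STEP 1**) Inequality (4) also holds for the constant word $u=b^{w_k+1}$. Indeed, $\#_u(W_k)$ differs from $T_k\mathbf 1(\Lambda_{k-1}=b)$ by at most $(w_k+1)\lambda_k^9$. By (L2), for $c\ne b$ the left side of (4) is at least $\gamma T_k-(w_k+1)\lambda_k^9\ge0$.

(**STEP 2**) Epoch $k$ ends before round $T_{k+1}$, so its patients see at most $w_k$ prescriptions. Consider the patient at position $i$ of the rotated word. Reveal to her the $w_k+1$ letters that end at position $i$, read cyclically. They determine what she sees, because the $w_k$ rounds before position 1 repeat the first letter. Given $\mu$ and $W_k$, these letters equal $u$ with probability $\#_u(W_k)/T_k$. Her constraint is therefore (4).

A patient in the first $w_k$ rounds of epoch $k\ge2$ arrives before round $T_k$. She sees a function of the last $w_{k-1}+1$ letters of the previous rotated word, and she is prescribed its last letter. Her constraint follows from (4) for $W_{k-1}$. For $k=1$ it follows from (L0).

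(**STEP 3**) The remaining patients of epoch $k$ see at most the pair $(a,b)$. The first letter differs from $\Lambda_{k-1}$ with probability at most $\lambda_k^9/T_k$. So it suffices to show, for $c\neq b$, that
$$
\mathbf E[(\mu_b-\mu_c)\mathbf 1(\text{the last arm is }a,\ \Lambda_{k-1}=b)]\ge\lambda_k^9/T_k .
$$
For $k=1$ this follows from (L0). For $k\ge2$, let $\psi$ be the probability that the last arm is $a$, given $\mathcal F_{k-1}$ and $\mu$. It does not depend on $\mu$. Also $\psi\ge1/T_{k-1}$, because $W_{k-1}$ contains $a$. Apply (L2) to the part $1/T_{k-1}$ of $\psi$ and (L1) to the rest. The left side is at least $\gamma/T_{k-1}-\alpha_{k-1}$, which is enough by (3).

(**STEP 4**) The regret of the rotated word is $T_k\Delta_{\Lambda_{k-1}}+\mathrm{cost}(W_k)$. The first term has summable expectation by (L3). For large $k$, each of the other $2w_k$ rounds is a mistake with probability at most $\alpha_{k-2}+\alpha_{k-1}+2\lambda_k^9/T_{k-1}$. Their total contribution is summable too. This proves the first claim.

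The first and last $\lceil\lambda_k\rceil$ positions contain a non-leader with probability $O(\lambda_k^{10}/T_k)$. The second claim follows from (L3) and the Borel–Cantelli lemma. ∎

### 5.3 Balancing with Decoys

Fix an epoch $k$. Write $w,\lambda,n$ for $w_k,\lambda_k,n_k$, and $\Lambda,\alpha$ for $\Lambda_{k-1},\alpha_{k-1}$. Types refer to $\mathcal F_{k-1}$. For $1\le s\le w+1$, define *excursions* and *crossings* by
$$
X_{ab}(m):=a^w\,(b^sa^{w+1-s})^m\,a^w,\qquad Y_{ab}:=a^wb^w .
$$
A run with leader $a$ serves its requests with one excursion $X_{ab}(m_b)$ for each $b\ne a$, where $m_b:=\lfloor n(b)/s\rfloor+1$. A patient who recognized such an excursion would refuse $b$. The imbalance to be cancelled is
$$
y_{ab}(m):=\mathbf E[(\mu_a-\mu_b)\mathbf 1(\Lambda=a,\ m_b=m)],\qquad1\le m\le L_k+1 .
$$
By (L1), $y_{ab}(m)\ge-\alpha$.

We cancel it with rare runs that have leader $b$ but play the same excursion. Let $q:=\gamma/\lambda$. A run of type $(b,a)$ becomes a *decoy* for this epoch with probability
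$$\frac{q}{\mathbf E[(\mu_b-\mu_a)\mathbf 1(\text{type }(b,a))]}\le\frac1\lambda .$$
By this choice and (L2), for $c\notin\{a,b\}$,
$$
\mathbf E[(\mu_b-\mu_a)\mathbf 1(\text{decoy of type }(b,a))]=q,\qquad\mathbf E[(\mu_a-\mu_c)\mathbf 1(\text{decoy of type }(b,a))]\ge0. \tag{5}
$$
After its own excursions, a decoy of type $(b,a)$ appends, in this order:

1. the crossing $Y_{ba}$;
2. for each $m$, on average $(y_{ab}(m)+\alpha)/q$ copies of $X_{ab}(m)$;
3. the crossing $Y_{ab}$;
4. for each $m$, on average $\alpha/q$ copies of $X_{ba}(m)$.

The numbers of copies are obtained by independent random rounding. Every run then completes its word to length $T_k$ with its leader. There are $O(\lambda^4)$ pieces, each of length $O(\lambda^4)$, so the result is a plan.

**Lemma 11.** *This plan is balanced.*

**Proof.** A window of length $w+1$ that straddles two pieces is constant. So for a non-constant $u$, the count $\#_u$ is the sum of the counts within the pieces.

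Fix a piece over the letters $\{a,b\}$, and let $\nu$ be its number of copies in the plan. It suffices to show that
$$
\mathbf E[(\mu_a-\mu_b)\nu]=0\qquad\text{and}\qquad\mathbf E[(\mu_a-\mu_c)\nu]\ge0\quad\text{for }c\notin\{a,b\}.
$$
The piece $X_{ab}(m)$ is played by runs serving a request, by decoys of type $(b,a)$ and by decoys of type $(a,b)$. By (5), their contributions to the first expectation are $y_{ab}(m)$, $-(y_{ab}(m)+\alpha)$ and $\alpha$. By (L1) and (5), their contributions to the second are at least $-\alpha$, $0$ and $\alpha$.

The piece $Y_{ab}$ is played once by every decoy of type $(a,b)$ or $(b,a)$. By (5), the first expectation is $q-q=0$ and the second is nonnegative. ∎

### 5.4 Proofs of the Upper Bounds

If round $T$ lies in epoch $k$, then $\lambda_{k+3}\sim\lambda_k\sim\log T$ by (3). It is therefore enough to bound the regret at the ends of epochs.

**Proof of Theorem 7.1.** Take $s=w_k+1$ in epoch $k$. The policy is compatible by Lemmas 10 and 11.

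Fix an instance. The excursions that serve requests cost at most $\sum_c\Delta_c(n(c)+w+1)$. The rest of the cost is at most the number of non-leader letters appended by a decoy. A copy of $X_{ab}(m)$ in item 2 has only $2w$ such letters, and $\sum_m(y_{ab}(m)+\alpha)\le2$. The expected number of these letters is thus at most
$$
\frac1\lambda\Big(2w+\frac{4w}q+\frac\alpha q\,O(\lambda^7)\Big)=O(w_k).
$$
By Lemma 10, (L3) and (3), the expected regret up to the end of epoch $k$ is at most $(C(\mu)+o(1))\lambda_k$. Under (A3) this is uniform over the support, so it can be integrated. ∎

**Proof of the upper bound $\frac{w+1}s\bar C$ in Theorem 4.** Here $w_k=w$, and we use the given $s$. The policy is again compatible.

(**STEP 1**) By (5), the contribution of all copies of $X_{ab}(m)$ to $\mathbf E[\mathrm{cost}(W_k)]$ is, with $y=y_{ab}(m)$,
$$
y\,ms+(y+\alpha)\big(2w+m(w+1-s)\big)+\alpha\,ms=(y+\alpha)\big(2w+m(w+1)\big).
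$$
We have $y_{ab}(m)\le\mathbf E[\Delta_b\mathbf 1(\Lambda=a,\ m_b=m)]$ and $m_b\le n(b)/s+1$. Summing over $a,b,m$ and adding the crossings gives
$$
\mathbf E[\mathrm{cost}(W_k)]\le\frac{w+1}s\sum_b\mathbf E[\Delta_b\,n_k(b)]+O(w).
$$
By Lemma 10, (L3) and (3), $\mathrm{BReg}(T)\le(\frac{w+1}s\bar C+o(1))\log T$.

(**STEP 2**) On any instance, the expected length appended by decoys in epoch $k$ is $O\big(1+\sum_b\mathbf E[\Delta_bn_k(b)]\big)$, by the same bound on $y$. The expectation in this bound is under the prior, so these lengths sum to $O(\log T)$. The requests also cost $O(\log T)$ by (L3). The policy is therefore consistent.

(**STEP 3**) Since $\sum_k1/\lambda_k<\infty$, a run is almost surely a decoy only finitely often. The plan of any other run has at most $s$ non-leader letters in every window of length $w+1$. By Lemma 10.2, the policy is $s$-smooth.

For $s=1$, no window of $X_{ab}(m)$ contains two letters $b$. In the excursions that serve requests, we may then insert $\lceil\lambda_k\rceil$ leader letters after each period. This changes neither the cost nor the counts of non-constant words. The time between mistakes now tends to infinity. ∎

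## 6 Conclusion and Further Work

For patients who may refuse, small sliding regret has an exact price, and asymptotic optimality requires bursts. Bursts in turn reward patients who wait. A designer must therefore decide which of the two behaviors to guard against.

Three questions remain open. For $K\ge3$ and $\frac{w+1}2\le s\le w$, Theorem 4 determines the price only within a factor of two. For windows of length $c\log t$, Theorem 7 shows that $\bar C$ is not attained, but does not give the optimal constant. Finally, for priors such as Beta laws, which violate (A3), Lemma 3 and the instance-wise bound of Theorem 7.1 still apply, but we do not determine the optimal Bayesian regret.

## Appendix A. The Learner: Proof of Lemma 8

After each epoch $k\ge0$, the learner computes a vector $\tilde\mu(k)\in[0,1]^K$. The leader maximizes it, with ties broken by index. The run has type $(b,a)$ if $\tilde\mu_b(k)>\tilde\mu_a(k)$ and both exceed all other coordinates.

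### A.1 The Warm-up

Order the arms by decreasing prior mean. By (A1), there is an $x$ that is smaller than every prior mean and larger than the lower end of every marginal support. Choose $\ell$ such that $\ell$ failures bring the posterior mean of any arm below $x$.

Let $F_c$ be the event that the first $\ell$ rewards of arm $c$ are all zero, or that an independent coin lands heads. By the intermediate value theorem, the bias of the coin can be set so that $\mathbf E[\mu_c\mid F_c]=x$. Conditioning on the complement of $F_c$ raises the mean of $\mu_c$.

For $c=1,\dots,K$ in turn, pull arm $c$ for $\ell$ rounds. If $F_c$ fails, stay on $c$ until the end of the warm-up. If every $F_c$ holds, call the run *complete*. A complete run pulls each arm $\ell'$ more times in a fixed order, and finally one uniformly random arm.

Reveal to a patient the outcomes of the events $F_c$ tested so far, and the random final arm. They determine all the prescriptions up to hers. While arm $c$ is being tested, earlier arms have conditional mean $x$ and later arms have their prior mean, so $c$ is best. It remains best if $F_c$ fails. On a complete run all arms have conditional mean $x$. The warm-up is therefore compatible.

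Let $\mathcal F_0$ be generated by the outcomes of the tests and, on complete runs, by the $K\ell'$ additional rewards. Let $\tilde\mu(0):=\mathbf E[\mu\mid\mathcal F_0]$. Then (L1) holds with $\alpha_0=0$.

Given completion, the law of $\mu$ has a positive density with respect to the prior, and $\tilde\mu(0)\to\mu$ as $\ell'\to\infty$. By (A2), for large $\ell'$ every type has positive probability among complete runs. In the expectations of (L0) and (L2) we may replace $\mu$ by $\tilde\mu(0)$. The integrands are then nonnegative, and positive with positive probability. This proves (L0), and (L2) for $k=0$.

### A.2 The Epochs

Let $M_k(c):=\sum_{i\le k}n_i(c)$, and let $\hat\mu_c(k)$ be the mean of these recorded rewards. Put $\beta_k:=\lambda_{k+3}$ and $\epsilon_k:=\lambda_k^{-1/8}$. We use the confidence intervals of KL-UCB (Garivier and Cappé, 2011):
$$
B_k:=\prod_c\big\{z\in[0,1]:M_k(c)\,\mathrm{kl}(\hat\mu_c(k),z)\le\beta_k\big\},\qquad B_0:=[0,1]^K .
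$$
An arm is *dominated* in $B_k$ if its interval lies strictly below that of another arm.

In epoch $k$, each arm $c$ receives a target $\tau_k(c)$, and the request is $n_k(c):=(\tau_k(c)-M_{k-1}(c))^+$. If $c$ is not dominated in $B_{k-1}$, the target is $L_k$. Otherwise it is
$$
\left\lceil\frac{\beta_k}{\mathrm{kl}^+\big(\hat\mu_c(k-1)+\epsilon_{k-1},\ \max_a\hat\mu_a(k-1)-\epsilon_{k-1}\big)}\right\rceil,
$$
clipped to $[\lceil\sqrt{\lambda_k}\rceil,L_k]$. Here $\mathrm{kl}^+(p,p')$ is $\mathrm{kl}(p,p')$ if $p<p'$ and zero otherwise.

Let $Q_k:=B_{k-1}\cap B_k$, and let $\tilde\mu(k)$ be the mean of $\mu$ given $\mathcal F_k$ and given $\mu\in Q_k$. If the latter event has conditional probability zero, take any point of $Q_k$, or any point at all if $Q_k$ is empty. By convexity, $\tilde\mu(k)\in Q_k$ whenever $Q_k$ is nonempty.

(**STEP 1**) Chernoff's bound and a union bound over arms and sample sizes give $\mathbf P_\mu(\mu\notin B_k)\le2KL_ke^{-\beta_k}$. Hence $\mathbf P_\mu(\mu\notin Q_k)\le\alpha_k$ on every instance. By definition of the leader, $\mathbf E[(\mu_{\Lambda_k}-\mu_c)\,\psi\,\mathbf 1(\mu\in Q_k)]\ge0$. This proves (L1).

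(**STEP 2**) Each coordinate of $\tilde\mu(k)$ is within $\mathbf P(\mu\notin Q_k\mid\mathcal F_k)$ of the posterior mean. The posterior mean has mean square error at most $1/L_1$ per coordinate, since $\mathcal F_k$ contains $L_1$ rewards of each arm. So $\sup_{k\ge1}\mathbf E\|\tilde\mu(k)-\mu\|_\infty\to0$ as $\lambda_1\to\infty$.

Replacing $\mu$ by $\tilde\mu(k)$ thus changes the expectations in (L2) by $o(1)$, and it makes the integrands nonnegative. By (A2), for some $\eta>0$ there is positive probability that $\mu_b-\mu_a\ge\eta$ and $\mu_a-\mu_c\ge\eta$ for all $c\notin\{a,b\}$. If moreover $\|\tilde\mu(k)-\mu\|_\infty\le\eta/4$, the three integrands are at least $\eta/2$. This proves (L2) with a constant $\gamma$ independent of $k$ and $\lambda_1$.

(**STEP 3**) Fix an instance, let $k$ be large, and suppose that $\mu\in Q_k$. An optimal arm is not dominated in $B_{k-1}$, so it has $L_k$ samples after epoch $k$. By Pinsker's inequality, an arm with $L_k$ samples has an interval of length $O(1/\lambda_k)$ in $B_k$.

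A suboptimal arm is therefore either dominated in $B_{k-1}$, or has $L_k$ samples and is dominated in $B_k$. In both cases it does not maximize $\tilde\mu(k)\in Q_k$. This proves the first part of (L3).

(**STEP 4**) Let $\Gamma_k$ be the event that $\mu\in B_k$ and $\|\hat\mu(k)-\mu\|_\infty\le\epsilon_k/4$. Every arm has between $\sqrt{\lambda_k}$ and $L_k$ samples. By Hoeffding's inequality, $\Gamma_k$ fails with probability at most $2KL_k\big(e^{-\beta_k}+e^{-\lambda_k^{1/4}/8}\big)$.

Let $c$ be suboptimal, let $k$ be large, and write $\epsilon=\epsilon_{k-1}$. On $\Gamma_{k-1}$, whichever target is used,
$$
M_k(c)\,\mathrm{kl}\big(\mu_c+\tfrac34\epsilon,\ \mu^*-\tfrac34\epsilon\big)\ge\beta_k .
$$
On $\Gamma_{k-1}\cap\Gamma_k$, the interval of $c$ in $B_k$ thus lies below $\mu^*-\frac34\epsilon$. That of an optimal arm lies above $\mu^*-O(1/\lambda_k)$. So $c$ is dominated in $B_k$.

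Consequently, on $\Gamma_{k-2}\cap\Gamma_{k-1}$ and for large $k$,
$$
\tau_k(c)=\frac{\beta_k}{\mathrm{kl}(\mu_c,\mu^*)}+O(\lambda_k^{7/8}).
$$
Now $M_k(c)=\max_{i\le k}\tau_i(c)$ with $\tau_i(c)\le L_i$, and $\sum_iL_i\,\mathbf P_\mu(\Gamma_{i-2}\cap\Gamma_{i-1}\text{ fails})<\infty$. This proves the second part of (L3).

The constants in STEPS 3 and 4 depend on the instance only through lower bounds on its positive gaps and on its distance to the boundary of $[0,1]^K$. They are therefore uniform under (A3). ∎

## Appendix B. Two Arms: End of the Proof of Theorem 4

Let $K=2$ and $\frac{w+1}2\le s\le w$. The case $s=w+1$ is covered by Section 5.4. In the present range, one periodic word can be smooth whichever arm is optimal. The explorations of the two arms can then balance each other.

Choose a real $x\in[w+1-s,s]$ that minimizes
$$
(w+1)\max\Big\{\frac{C_1}{x},\ \frac{C_2}{w+1-x}\Big\}. \tag{6}
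$$
Without the constraint, the minimum is $\bar C$, at $x=(w+1)C_1/\bar C$. If that point lies outside the interval, the minimum is reached at an endpoint and equals $\frac{w+1}s\max(C_1,C_2)$. In both cases it is the value claimed in Theorem 4.

Put $x_1:=x$ and $x_2:=w+1-x$. Write $x=\sum_j\pi_j\,j$ as a convex combination of the integers $j\in\{\lfloor x\rfloor,\lceil x\rceil\}$, and define
$$
X^j_{12}(m):=1^w(2^j1^{w+1-j})^m1^w,\qquad X^j_{21}(m):=2^w(1^{w+1-j}2^j)^m2^w .
$$
We keep the notation of Section 5.3, and $b$ denotes the arm other than $a$.

(**STEP 1**) A run with leader $a$ plays, for each $j$, the excursion $X^j_{ab}(m_j)$ with $m_j:=\lfloor\pi_jn(b)/x_a\rfloor+1$. This serves its request, with at most $s$ non-leader letters per window. Let
$$
D_a^j:=\mathbf E[(\mu_a-\mu_b)(m_j-1)\mathbf 1(\Lambda=a)],\qquad D^j:=\max(D_1^j,D_2^j),
$$
and let $y_a:=\mathbf E[(\mu_a-\mu_b)\mathbf 1(\Lambda=a)]+q\in[0,2]$.

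Decoys are selected as before. A decoy with leader $a$ appends, for each $j$, one excursion $X^j_{ab}(m)$, where $m-1$ is a random rounding of $(D^j-D_a^j)/q$. It then appends $Y_{ab}$, on average $y_b/q$ copies of each $X^j_{ba}(1)$, and $Y_{ba}$. Completing the word with the leader gives a plan.

(**STEP 2**) The windows of $X^j_{ab}(m)$ are those of $X^j_{ab}(1)$, together with $m-1$ copies of each rotation of $2^j1^{w+1-j}$. These additional windows do not depend on $a$.

Weight all counts by $\mu_1-\mu_2$ and take expectations, using (5). The additional periods have total weight $D^j-D^j=0$. The windows of $X^j_{ab}(1)$ have total weight $\pm(y_a-y_a)=0$. The crossings have total weight $q-q=0$. So (4) holds with equality, and the policy is compatible by Lemma 10.

(**STEP 3**) An additional period contains $j$ non-leader letters under leader 1, and $w+1-j$ under leader 2. All other letters contribute $O(w)$ to the expected cost. Hence
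$$
\mathbf E[\mathrm{cost}(W_k)]=(w+1)\sum_jD^j+O(w).
$$
We have $D_a^j\le\pi_j\,\mathbf E[\Delta_bn_k(b)]/x_a$. Taking differences in (L3) gives
$$
\mathbf E[\Delta_bn_k(b)]=C_a(\lambda_{k+3}-\lambda_{k+2})+O(\lambda_k^{7/8})=(C_a+o(1))(\lambda_{k+3}-\lambda_{k+2}),
$$
where the last step uses (3). Summing over epochs, $\limsup_T\mathrm{BReg}(T)/\log T$ is at most (6). Consistency and $s$-smoothness follow as in STEPS 2 and 3 of Section 5.4. ∎
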